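# The Multiplicative Relaxation Gap of Sparse Routing to a Single Destination

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask by what factor the bottleneck-weighted convex relaxation of Bi, Tan and Tang can overestimate the best routing with at most $W$ paths per user. We consider networks in which all users send to one destination and may choose among all paths. For continuous, concave, nondecreasing utilities that vanish at zero, the factor is below $3.91$, whatever the topology, the capacities and $W$. For linear utilities with arbitrary user weights, when distinct capacities differ by a factor of at least $\sigma\ge(3+\sqrt5)/2$, the worst-case factor is exactly $(2\sigma-1)/(\sigma-1)$ for every $W$. Both upper bounds are achieved in polynomial time, the first in expectation and for piecewise linear utilities. Even for total throughput with separated capacities, it is NP-hard to approximate the optimum within any constant below $2$.**

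## I. Introduction

A routing protocol can usually maintain only a few paths for each user. Limiting each user to $W$ paths makes network utility maximization nonconvex, and the problem is NP-hard already for $W=1$ [2]. Its optimum is therefore estimated through convex relaxations [1]–[4].

For throughput, Bi, Tan and Tang [1] relax the path limit to a weighted $l^1$ constraint, in which the rate of a path is divided by its bottleneck capacity. They bound the error by a multiple of $L\|c\|_\infty$, where $L$ is the number of links and $\|c\|_\infty$ is the largest capacity. For large $L$, the multiple lies between $1/4$ and $1/2$. For $W=1$, the refined Shapley–Folkman lemma [4] gives the same estimate. Such additive bounds are often uninformative when all traffic goes to one gateway, since the total throughput is then limited by the few links entering it.

On the other hand, [1] shows that the relaxation is exact in a two-hop relay network with one destination and unit capacities. This raises the question studied here: with one destination but arbitrary topology and capacities, is the relaxation accurate up to a constant factor, and what is the constant?

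Constant factors are known in two special cases. For a single source-destination pair, Baier, Köhler and Skutella [5] approximate the throughput within a factor of $2$ and show that a factor below $3/2$ is NP-hard. For $W=1$, the relay network with arbitrary capacities is the budgeted allocation problem, whose relaxation has gap $4/3$ [6]. With many sources in a general graph, constant factors are known for routing *fixed* demands with low congestion [7]–[9] and for max-min fairness [10]. Maximizing the throughput of fixed all-or-nothing demands, however, is hard within a polynomial factor when demands may exceed some capacities [11]. We know of no earlier constant factor for utility or throughput maximization with elastic rates and many sources in a general graph.

For one destination, with all paths available, this paper makes three contributions:

- We show that the relaxation is within a factor of $3.91$ of the optimum for continuous, concave, nondecreasing utilities that vanish at zero.
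- For weighted linear utilities and capacities separated by a factor $\sigma\ge(3+\sqrt5)/2$, we determine the worst-case factor exactly. It is $(2\sigma-1)/(\sigma-1)$, which is $7/3$ for $\sigma=4$ and $19/9$ for $\sigma=10$.
- We prove that approximating total throughput within $2-\epsilon$ is NP-hard, for every fixed $W$ and $\sigma$. As $\sigma$ grows, the relaxation thus approaches the best factor attainable in polynomial time, unless P = NP.

Our rounding treats each class of rates as a separate integral flow, an idea taken from Kolliopoulos and Stein [7]. It pays for one extra path per class on each link, and these payments form a geometric series. The main work of the paper is to show that the whole series is unavoidable. Our constructions borrow from Shepherd and Vetta [11] the use of small capacities to stop a large flow from turning at a crossing.

Section II gives the model. Sections III and IV prove the upper bounds, and Section V constructs the matching networks. Section VI proves hardness. Section VII gives examples on the role of the assumptions, and Section VIII concludes.

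## II. Model and Notation

We follow the notation of [1]. The network is a directed multigraph with $L$ links of capacities $c_l>0$. There are $N$ users, several of which may share a source. Except in Section VII-C, we assume that:

- all users have the same destination, which is not a source;
- every acyclic path from the source of a user to the destination is available to that user.

User $i$ sends at rate $x^i_k$ on its path $k$, and $\hat c^i_k$ is the smallest capacity on that path. The vector of link loads is $Rx$, and $\|x^i\|_0$ counts the nonzero entries of $x^i$. Each utility $U^i$ is continuous, concave and nondecreasing on $[0,\infty)$, with $U^i(0)=0$. This excludes the logarithmic utility. For an integer $W\ge1$, the *sparse routing* problem is

$$
\begin{aligned}
\max\quad&\sum_{i=1}^N U^i(\|x^i\|_1)\\
\text{s.t.}\quad&Rx\le c,\quad x\ge0,\\
&\|x^i\|_0\le W,\quad\forall i.
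\end{aligned}\tag{1}
$$

Let $opt_S$ be its optimal value.

In the relaxation, each user chooses a random vector $X^i$ taking finitely many values, and the link constraints need only hold on average:

$$
\begin{aligned}
\max\quad&\sum_{i=1}^N \mathbb E\,U^i(\|X^i\|_1)\\
\text{s.t.}\quad&R\,\mathbb EX\le c,\\
&0\le X^i\le\hat c^i,\quad\|X^i\|_0\le W,\quad\forall i.
\end{aligned}\tag{2}
$$

Its optimal value $opt_C$ is at least $opt_S$. A concave envelope is a maximum over mixtures, so (2) is the concave-envelope relaxation [1, Eq. (6)] with the bound $x^i_k\le\|c\|_\infty$ tightened to $x^i_k\le\hat c^i_k$.

For *linear utilities* $U^i(r)=w_ir$ with $w_i\ge0$, only $x=\mathbb EX$ matters, and (2) becomes

$$
\begin{aligned}
\max\quad&\sum_{i=1}^N w_i\|x^i\|_1\\
\text{s.t.}\quad&Rx\le c,\quad x\ge0,\\
&\sum_k x^i_k/\hat c^i_k\le W,\quad\forall i.
\end{aligned}\tag{3}
$$

The case $w_i=1$ is *total throughput*, and (3) is then the relaxation [1, Eq. (9)].

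We call the capacities *$\sigma$-separated* if $c_l>c_{l'}$ implies $c_l\ge\sigma c_{l'}$. Running times refer to the size of the graph and the numerical data. The paths are not listed in the input.

## III. Concave Utilities

We first put (2) in a form suited to rounding. For $0\le r\le W\|c\|_\infty$, write

$$
U^i(r)=\int\min\{r,B\}\,d\mu^i(B).\tag{4}
$$

Here $\mu^i$ is the measure on $(0,W\|c\|_\infty]$ whose mass above $r$ is the right derivative of $U^i$ at $r$, for $0<r<W\|c\|_\infty$.

A *fractional routing* $y$ assigns weights $y^i_{k,r}\ge0$ to finitely many triples $(i,k,r)$ with $0<r\le\hat c^i_k$, subject to two conditions. The weights of each user sum to at most $W$, and the rates $x^i_k=\sum_r r\,y^i_{k,r}$ satisfy $Rx\le c$. Define

$$
V^i(y)=\int\min\Big\{B,\ \sum_{k,r}y^i_{k,r}\min\{r,B\}\Big\}\,d\mu^i(B).
$$

*Lemma 1:* There is a fractional routing $y$ with $\sum_iV^i(y)\ge opt_C$. For piecewise linear utilities, one can be found in polynomial time. An optimal solution of (3) can also be found in polynomial time.

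*Proof:* Take an optimal solution of (2), and set $y^i_{k,r}=\Pr[X^i_k=r]$. This is a fractional routing. The quantity $\min\{\|X^i\|_1,B\}$ is at most $B$ and at most $\sum_k\min\{X^i_k,B\}$. Taking expectations and using (4) proves the first claim.

For piecewise linear utilities, each $\mu^i$ has finitely many atoms. Let $\mathcal R$ consist of these atoms and the link capacities. A rate $r\notin\mathcal R$ can be replaced by a mixture, with mean $r$, of its two neighbors in $\mathcal R\cup\{0\}$. The upper neighbor is at most $\hat c^i_k$, and neither the loads nor the values $V^i$ change. Thus only rates in $\mathcal R$ are needed.

For each $r\in\mathcal R$, the weights $y^i_{k,r}$ form a flow to the destination on the links of capacity at least $r$. Conversely, any such flow decomposes into available paths after its cycles are discarded. Maximizing $\sum_iV^i$ is therefore a linear program of polynomial size in these flows and their supplies. For linear utilities, the resulting $x$ is feasible for (3) and has value $\sum_iV^i(y)\ge opt_C$. ■

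The next lemma is where the common destination is used.

*Lemma 2:* Let $a_1>\dots>a_J>0$ be *class rates*. Give path $k$ of user $i$ a weight $z^i_{k,j}\ge0$ in class $j$, with $\sum_{k,j}z^i_{k,j}\le W$ for each $i$. Let $z_{j,l}$ be the total weight of class $j$ on link $l$. One can select in polynomial time a random multiset of at most $W$ paths per user, each carrying a class rate, such that:

1. The load of link $l$ is at most
$$
\sum_j a_jz_{j,l}+\sum_{j:\,z_{j,l}>0}a_j .\tag{5}
$$
2. The number $Z^i_j$ of paths of user $i$ in class $j$ has mean $\sum_kz^i_{k,j}$.
3. For any $g_1\ge\dots\ge g_J\ge0$, any two outcomes of $\sum_jg_jZ^i_j$ differ by at most $g_1$.

*Proof:* Make one copy of the network for each class, and identify the copies of the destination. Add a root and, for each user $i$, a chain of arcs
$$
\text{root}\to(i,J)\to(i,J-1)\to\dots\to(i,1).
$$
Join $(i,j)$ to the source of user $i$ in copy $j$. The weights $z$ define a flow from the root to the destination in this graph.

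By the integrality of flow polytopes, this flow is the mean of a random integral flow that equals its floor or ceiling on every arc. Such a flow can be sampled in polynomial time; see, for example, [12]. Decompose it into acyclic paths, discard the cycles, and give rate $a_j$ to each unit passing through copy $j$. A unit entering from $(i,j)$ follows a path available to user $i$.

The arc entering $(i,j)$ carries $Z^i_1+\dots+Z^i_j$. For $j=J$, this is at most $W$. Link $l$ carries at most $\lceil z_{j,l}\rceil$ paths of class $j$, which gives (5). The second property holds because the rounding preserves means. For the third, put $g_{J+1}=0$ and write
$$
\sum_jg_jZ^i_j=\sum_j(g_j-g_{j+1})(Z^i_1+\dots+Z^i_j).
$$
Each partial sum varies by at most one. The coefficients are nonnegative and add up to $g_1$. ■

The third property is a version of the sorting argument of Shmoys and Tardos [13]. It lets us treat concave utilities with no further loss.

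*Algorithm 1 (Rounding by Rate Classes):*

1. Take a fractional routing $y$ from Lemma 1.
2. Draw $\xi$ uniformly from $[0,1)$. For integers $j$, let $T_j=3^{\xi-j}$ and $a_j=\frac49T_j$.
3. Assign each triple $(i,k,r)$ to the class $j$ with $T_j\le r<3T_j$. Add $y^i_{k,r}\min\{1,r/(3a_j)\}$ to $z^i_{k,j}$, which is initially zero.
4. Apply Lemma 2 to the nonempty classes.

*Theorem 3:* Under the assumptions of Section II, Algorithm 1 returns a feasible solution of (1) with expected utility at least $\rho_0\,opt_C$, where
$$
\rho_0=\frac{\frac13\ln\frac43+\frac5{27}}{\ln3}>\frac1{3.91}.
$$
In particular, $opt_C\le3.91\,opt_S$.

*Proof:* By step 3, the first sum in (5) is at most $c_l/3$. A class present on link $l$ has $T_j\le c_l$, so the second sum is at most $\frac49\cdot\frac32c_l=\frac23c_l$. Hence the output is feasible.

For a rate $r$ in class $j$, put $\gamma(r)=\min\{a_j/r,1/3\}$. For each fixed $r$, the number $\log_3(r/T_j)$ is uniform on $[0,1)$. Therefore
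$$
\mathbb E_\xi\,\gamma(r)=\int_0^1\min\Big\{\frac49\,3^{-u},\frac13\Big\}\,du=\rho_0.\tag{6}
$$

Fix a user $i$ and $B>0$, and let $m=\sum_{k,r}y^i_{k,r}\min\{r,B\}$. We claim that the output $x$ satisfies
$$
\mathbb E\min\{\|x^i\|_1,B\}\ge\rho_0\min\{m,B\}.\tag{7}
$$
We may assume $m>0$. Condition on $\xi$, and define
$$
S=\sum_j\min\{a_j,B/2\}\,Z^i_j,\qquad
\tau=\min\Big\{1,\frac Bm\Big\}\sum_{k,r}y^i_{k,r}\,\gamma(r)\min\{r,B\}.
$$
Then $S\le\|x^i\|_1$ and $\tau\le B/3$. A rate $r$ in class $j$ has $a_j/r<1/2$, so
$$
\min\Big\{1,\frac r{3a_j}\Big\}\min\Big\{a_j,\frac B2\Big\}
\ge\min\Big\{1,\frac r{3a_j}\Big\}\frac{a_j}r\min\{r,B\}
=\gamma(r)\min\{r,B\}.
$$
The second property in Lemma 2 now gives $\mathbb ES\ge\tau$.

If $S\le B$ in every outcome, then $\mathbb E\min\{S,B\}=\mathbb ES\ge\tau$. Otherwise, the third property shows that $S>B/2$ in every outcome, and again $\mathbb E\min\{S,B\}\ge\tau$. Averaging over $\xi$ and using (6) proves (7). Finally, integrate (7) against $\mu^i$, sum over the users, and apply Lemma 1. ■

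*Remark 1:* As a function of $\xi$, $\gamma(r)$ has variation bounded uniformly in $r$. Since $\rho_0>1/3.91$, it is enough to draw $3^\xi$ from a fixed finite set of rationals. For piecewise linear utilities, this gives a randomized polynomial-time algorithm with expected utility at least $opt_C/3.91$.

## IV. Linear Utilities

With linear utilities and separated capacities, the capacities themselves can serve as classes. In this section and the next, put
$$
q=\frac1\sigma,\qquad\rho=\frac{\sigma-1}{2\sigma-1}=\frac{1-q}{2-q}.
$$

*Theorem 4:* Under the assumptions of Section II, suppose that the utilities are linear and the capacities are $\sigma$-separated, with $\sigma>1$. Then
$$
opt_C\le\frac{2\sigma-1}{\sigma-1}\,opt_S,
$$
and a solution of (1) with value at least $\rho\,opt_C$ can be found in deterministic polynomial time.

*Proof:* Let $x$ be optimal for (3), and let $t_1>\dots>t_J$ be the distinct capacities. Put $a_j=\rho t_j$. Assign a path with $\hat c^i_k=t_j$ to class $j$, with weight $x^i_k/t_j$. By (3), Lemma 2 applies.

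A class present on link $l$ has $t_j\le c_l$. Thus (5) is at most
$$
\rho c_l+\rho c_l(1+q+q^2+\cdots)=c_l.
$$
The expected rate of user $i$ is $\rho\|x^i\|_1$, so the expected utility is $\rho\,opt_C$. This utility is linear in the integral flow of Lemma 2. A minimum-cost flow computation, with the same floor and ceiling bounds, finds an outcome that is at least as good as the mean. ■

The proof scales down every user by the same factor, and it reserves room for the rounding errors of all classes to occur on the same link. Our main result says that no method does better in the worst case.

*Theorem 5:* Let $\sigma\ge(3+\sqrt5)/2$ and $W\ge1$. Over all single-destination networks with all paths available, $\sigma$-separated capacities and weighted linear utilities,
$$
\sup\frac{opt_C}{opt_S}=\frac{2\sigma-1}{\sigma-1}.
$$

The proof occupies Section V.

*Remark 2:* At $\sigma=(3+\sqrt5)/2$, the right side equals $\sigma$. For arbitrary capacities, the worst-case factor therefore lies between $2.618$ and $3.91$.

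## V. Worst-Case Networks

The assumption on $\sigma$ is equivalent to
$$
q\le(1-q)^2.\tag{8}
$$

We add levels of users one at a time. Each level has smaller links than the previous one, but much more traffic. It crosses certain *marked* links of the earlier network twice. The first crossing is narrow, so any load already on a marked link reduces the throughput of the new level. The second crossing is wide. The relaxation spreads its traffic thinly there, whereas a sparse routing must put the full rate of a path on top of the existing load.

*Step 1: Construction.* Fix an integer $D\ge2$, and let $n=D^2$ and $t_j=q^j$. The network $G_0$ consists of the destination alone. Suppose that $G_{j-1}$ has marked links $e_1,\dots,e_M$. Choose a positive multiple $m_j$ of $W$ so large that
$$
F_j:=m_jt_j\ge2D\sum_{b=1}^Mc_{e_b}.\tag{9}
$$
A *bundle* of level $j$ consists of $D^3m_j$ parallel links of capacity $t_j$, called *lanes*. We obtain $G_j$ as follows.

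1. Replace each marked link $e$ by a directed chain of links of capacity $c_e$. The links of the chain are alternately *connectors* and *crossings*, beginning and ending with a connector. The first $\lceil F_j/((1-1/D)c_e)\rceil$ crossings form the *narrow group* of $e$. They are followed by $\lceil D^3F_j/c_e\rceil$ crossings, which form its *wide group*. The connector after the last crossing of a group is the *gate* of that group.
2. Number the $2M$ groups, and add *hubs* $h_0,\dots,h_{2M}$. For each crossing in group $b$, add a bundle from $h_{b-1}$ to its tail and a bundle from its head to $h_b$. Add a bundle from $h_{2M}$ to the destination.
3. Place $m_j/W$ users of *level $j$* at $h_0$, each with weight $w_i=1/F_j$.
4. Let the marked links of $G_j$ be the new lanes and the crossings in the new wide groups.

The final network is $G_n$. Its capacities $t_1,\dots,t_n$ are $\sigma$-separated.

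*Lemma 6:* In $G_n$, we have $opt_C\ge n$.

*Proof:* Each user of level $j$ sends $Wt_j$ through the hubs of its level in order, using one crossing of each group on each path. It spreads this traffic evenly over the crossings of each group and over the lanes of each bundle. When a link is later replaced by a chain, its traffic follows the whole chain.

All these paths have bottleneck $t_j$, so the user constraints of (3) hold. Each level sends $F_j$ in total and contributes $1$ to the objective.

Level $j$ adds at most a fraction $D^{-3}$ of the capacity to each of its lanes and wide crossings. By induction, the marked links of $G_j$ are loaded to at most a fraction $jD^{-3}\le1/D$. Connectors receive no new traffic. A narrow crossing receives at most a further fraction $1-1/D$, and nothing afterwards. Thus $Rx\le c$. ■

*Step 2: Restrictions on a sparse routing.* Fix a feasible solution of (1) in $G_n$. A *stream* is a user together with a path on which it has positive rate. Level $j$ has at most $m_j$ streams. Each begins on a link of capacity $t_j$, so its rate is at most $t_j$.

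Call a stream *visible in $G_j$* if it uses no link of capacity below $t_j$. Such a stream has level at most $j$. Each link of $G_j$ corresponds to a chain of the same capacity in $G_n$, and all links outside these chains have capacity below $t_j$. A visible stream therefore follows a path of $G_j$ and traverses the entire chain of every link on that path.

The *visible load* of a link of $G_j$ is the total rate of the streams visible in $G_j$ that use it. Let $\omega_j\in[0,1]$ be the largest ratio of visible load to capacity over the marked links of $G_j$, with $\omega_0=0$.

We divide the streams of level $j$ into three kinds:

- *deep* streams, which are not visible in $G_j$;
- *escaping* streams, which are visible in $G_j$ and use one of the $2M$ gates created for level $j$;
- *regular* streams, which are all the others.

A regular stream can leave a group only through the next hub. Hence it visits all hubs of its level and uses at least one crossing of every group. Let $\eta_jt_j$ be the largest rate of a regular stream of level $j$, with $\eta_j=0$ if there is none.

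*Lemma 7:* For every level $j$, the following hold.

1. The escaping streams have total rate at most $F_j/D$.
2. Each deep stream has rate at most $\omega_\ell t_\ell$ for some $\ell>j$.
3. The regular streams have total rate at most $(1-\omega_{j-1}+3/D)F_j$.
4. We have $\omega_{j-1}\le\omega_j$, and $\sum_{p=j}^{\ell}q^{p-j}\eta_p\le\omega_\ell$ for $j\le\ell\le n$.

*Proof:* The gates have total capacity $2\sum_bc_{e_b}$, so (9) gives the first claim.

For the second, let $t_\ell$ be the smallest capacity on the stream's path. Then $\ell>j$, and the stream is visible in $G_\ell$. The only links of capacity $t_\ell$ in $G_\ell$ are lanes, and these are marked.

The third claim is immediate for $j=1$. For $j>1$, let $e$ be a marked link of $G_{j-1}$ attaining $\omega_{j-1}$. Streams of earlier levels occupy at least a fraction $\omega_{j-1}$ of every crossing in the narrow group of $e$. By (9), this group has total capacity at most
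$$
\frac{F_j}{1-1/D}+c_e\le\Big(1+\frac3D\Big)F_j.
$$
Every regular stream uses the group, and the claim follows.

For the fourth, take any marked link $e$ of $G_{p-1}$. Every crossing in its wide group is marked in $G_p$, has capacity $c_e$, and inherits the visible load of $e$. In particular, $\omega_{p-1}\le\omega_p$. The fastest regular stream of level $p$, if there is one, adds $\eta_pt_p$ to one of these crossings.

Now start from a lane of level $j$ with visible load at least $\eta_jt_j$, and apply this observation for $p=j+1,\dots,\ell$. We obtain a marked link of $G_\ell$ with capacity $t_j$ and visible load at least $\sum_{p=j}^\ell\eta_pt_p$. ■

*Step 3: Averaging over levels.* Deep streams can use the lanes of later levels to bypass the crossings. The next lemma shows that, under (8), the rate they give up cancels this advantage.

*Lemma 8:* Let $\omega\in[0,1]$. For $j=1,\dots,D$, let $\phi_j\in[0,1]$ and $\eta_j\ge0$, and suppose that $S_j:=\sum_{p=j}^Dq^{p-j}\eta_p\le\omega$. Then
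$$
\sum_{j=1}^D\Big(\min\{\phi_j\eta_j,\,1-\omega\}+(1-\phi_j)q\omega\Big)\le\rho D+1.\tag{10}
$$

*Proof:* Put $\bar\eta_j=\max\{\eta_j,q\omega\}$ and $S_{D+1}=0$. We first show that
$$
\bar\eta_j\le(1-q)\omega+q(S_j-S_{j+1}).\tag{11}
$$
The right side is at least $(1-q)S_j+q(S_j-S_{j+1})=\eta_j$. Moreover, $S_j\ge qS_{j+1}$ gives $S_j-S_{j+1}\ge-(1-q)\omega$. So the right side is also at least $(1-q)^2\omega$, which is at least $q\omega$ by (8). Summing (11) yields
$$
\sum_j\bar\eta_j\le\big((1-q)D+1\big)\omega.\tag{12}
$$

Term $j$ of (10) is at most $\bar\eta_j$. If $\omega\le1/(2-q)$, then (12) proves (10).

Suppose that $\omega>1/(2-q)$, and let $u_j=\min\{\phi_j\eta_j,1-\omega\}$. Since $\phi_j\ge u_j/\bar\eta_j$ and $\bar\eta_j\ge q\omega$, term $j$ is at most
$$
q\omega+u_j\Big(1-\frac{q\omega}{\bar\eta_j}\Big)\le q\omega+(1-\omega)\Big(1-\frac{q\omega}{\bar\eta_j}\Big).
$$
By the Cauchy–Schwarz inequality, (12) and (8),
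$$
\sum_j\frac{q\omega}{\bar\eta_j}\ge\frac{qD^2}{(1-q)D+1}\ge\frac{qD}{1-q}-\frac q{(1-q)^2}\ge\frac{qD}{1-q}-1.
$$
The left side of (10) is therefore at most
$$
D\Big(q\omega+(1-\omega)\frac{1-2q}{1-q}\Big)+1.
$$
Condition (8) says that $q\le(1-2q)/(1-q)$, so the expression in parentheses is nonincreasing in $\omega$. At $\omega=1/(2-q)$, it equals $\rho$. ■

*Proof of Theorem 5:* The upper bound is Theorem 4. For the lower bound, consider the sparse routing fixed in Step 2. Let $v_j$ be the utility of level $j$, that is, its total rate divided by $F_j$. Let $\phi_jm_j$ be its number of regular streams.

Split the levels into $D$ windows $\{b+1,\dots,b+D\}$, with $b=0,D,\dots,n-D$. In one window, put $\omega=\omega_{b+D}$ and $\Delta=\omega_{b+D}-\omega_b$.

A level $j$ in the window has at most $(1-\phi_j)m_j$ deep streams. Apply the second claim of Lemma 7 to one of them. Its rate is at most $q\omega t_j$ if $\ell\le b+D$, and at most $q^{b+D+1-j}t_j$ otherwise. The regular streams contribute at most $\phi_j\eta_j$ to $v_j$, and also at most $1-\omega+\Delta+3/D$. Adding the escaping streams gives
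$$
v_j\le\min\{\phi_j\eta_j,1-\omega\}+(1-\phi_j)q\omega+\Delta+\frac4D+q^{b+D+1-j}.
$$
The fourth claim of Lemma 7 supplies the hypothesis of Lemma 8. Since $q/(1-q)<1$, the window has total utility at most $\rho D+D\Delta+6$.

The increments $\Delta$ of all windows add up to at most one. Hence
$$
opt_S\le\rho D^2+7D,
$$
while $opt_C\ge D^2$ by Lemma 6. Letting $D\to\infty$ completes the proof. ■

## VI. Hardness of Approximation

Theorem 5 concerns one relaxation and uses unequal weights. We now show that a factor of $2$ is a barrier for every efficient method, even with unit weights. We use the following theorem of Guruswami and Lee.

*Theorem 9 (special case of [14]):* Fix an integer $n\ge2$. Given a hypergraph whose hyperedges all have $n^2$ vertices, it is NP-hard to distinguish the following cases:

- *Yes:* some coloring of the vertices with $n$ colors uses each color at least $n-1$ times in every hyperedge.
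- *No:* every coloring with $n$ colors leaves some hyperedge monochromatic.

*Theorem 10:* Fix $W\ge1$, $\sigma>1$ and $\epsilon\in(0,1)$. Consider total throughput in single-destination networks with all paths available and $\sigma$-separated capacities. It is NP-hard to approximate $opt_S$ within a factor of $2-\epsilon$. There are also such networks with $opt_C\ge(2-\epsilon)\,opt_S$.

*Proof:* Increasing $\sigma$ if necessary, assume it is an integer. Fix $n\ge4$, and take a hypergraph as in Theorem 9 on vertices $1,\dots,\nu$, where $\nu\ge n^2$. Order its hyperedges. For $b=0,\dots,n$, put
$$
t_b=\frac{\sigma^{b-n}}{Wn\nu},\qquad m_b=\frac1{t_b}.
$$

The network consists of blocks $1,\dots,n$. Block $b$ has a source shared by $m_b/W$ users, and $m_b$ copies of the following gadget, all of whose links have capacity $t_b$.

A gadget has nodes $p_0,\dots,p_\nu$, an entry link from the source to $p_0$, and an exit link leaving $p_\nu$. For each vertex $v$ and each color, a *track* runs from $p_{v-1}$ to $p_v$. It is a chain of alternating connectors and crossings, beginning and ending with a connector. For each hyperedge containing $v$, in order, the track has $\lceil(b+2)/(n^2t_b)\rceil$ crossings.

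The crossings belonging to one gadget, one hyperedge and one color form a *group*. Its total capacity is between $b+2$ and $b+3$. Order the groups by gadget, then by hyperedge, then by color. Thread them with hubs as in Section V: each crossing has a bundle from the preceding hub to its tail and a bundle from its head to the next hub. Here a bundle consists of $m_1+\dots+m_n$ lanes of capacity $t_{b-1}$.

All exit links of block $b$ lead to its last hub. This node is also the first hub of block $b+1$, or the destination if $b=n$. The network has polynomial size.

*Yes case.* Send one stream of rate $t_b$ through each gadget of block $b$, along the tracks given by the coloring. A color occurs at most $n^2-(n-1)^2<2n$ times in a hyperedge. The unused crossings of each group therefore have capacity at least
$$
(1-2/n)(b+2)\ge b-1.
$$
The streams of each earlier block have total rate $1$, and their common rate divides $t_b$. They fill exactly $1/t_b$ crossings. Thus all earlier streams can pass through block $b$, each on its own lanes. We obtain $opt_S\ge n$.

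*No case.* Consider any sparse routing. A block whose streams all have rate at most $t_b/2$ contributes at most $1/2$. If this holds for all blocks, the throughput is at most $n/2$. Otherwise, let $b$ be the last block with a stream of rate above $t_b/2$.

That stream cannot use the lanes of block $b$, since $t_{b-1}\le t_b/2$. It therefore traverses one full track for each vertex in one gadget. These tracks define a coloring. A monochromatic hyperedge then gives a group $\Gamma$ all of whose crossings carry the stream.

Let $X$ consist of the following nodes:

- all nodes of earlier blocks and of earlier gadgets in block $b$;
- the hubs of block $b$ preceding $\Gamma$;
- both ends of the crossings in groups preceding $\Gamma$;
- the tails of the crossings in $\Gamma$.

Three kinds of links leave $X$. The crossings of $\Gamma$ have at most $(b+3)/2$ capacity left for other streams. The exit links of earlier gadgets have total capacity at most $1$. Finally, at most one connector leaves $X$ on each track of the gadget containing $\Gamma$, and these have total capacity at most $n\nu t_b\le1$.

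Every stream of an earlier block must leave $X$. Block $b$ itself contributes at most $1$. Hence
$$
opt_S\le\frac{b+3}2+2+1+\frac{n-b}2=\frac{n+9}2.
$$
Choosing $n$ with $2n/(n+9)>2-\epsilon$ proves the hardness claim.

For the last claim, use the complete $n^2$-uniform hypergraph on $n^3$ vertices, which is a No instance. Give each user $W$ gadgets. In each gadget, send $t_b/n$ along each of the $n$ routes that use a single color. Every group retains capacity at least $(1-1/n)(b+2)\ge b-1$, so the earlier traffic can be spread over it. This solution is feasible for (3) and has value $n$. ■

## VII. Examples

### A. Equal Capacities

Suppose that all capacities equal $1$ and the utilities are linear. Use a single class with $a_1=1$ and weights $x^i_k$ in Lemma 2. Its proof bounds each load by $\lceil z_{1,l}\rceil\le1$, so $opt_S=opt_C$. The exactness of the relay network in [1] is thus an instance of flow integrality. The gaps of Sections V and VI come entirely from unequal capacities.

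### B. Relaxation without Bottleneck Weights

Let one user, maximizing throughput, reach an intermediate node through $K>W$ parallel links of capacity $1/K$. Join that node to the destination by a unit link. Then $opt_S=W/K$. The relaxation that bounds each path rate only by $\|c\|_\infty$, namely [1, Eq. (8)], has value $1$. No constant factor holds for it.

### C. Prescribed Path Sets

Let $W=1$, and give each of $K$ users a list of $K$ paths. For each way of selecting one path per user, create a unit link shared by exactly the selected paths. Complete the paths with private unit links, ending at a common destination. Every single-path routing has throughput at most $1$, while rate $1/K$ on every path is feasible for (3) and has throughput $K$. The assumption that all paths are available therefore cannot be dropped.

## VIII. Conclusion

When all users send to one destination and may choose any path, the bottleneck-weighted relaxation estimates sparse routing within a factor of $3.91$, for the concave utilities of Section II. For weighted linear utilities and capacities separated by $\sigma\ge(3+\sqrt5)/2$, its worst-case factor is exactly $2+1/(\sigma-1)$, independently of $W$.

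Two constants remain undetermined. For arbitrary capacities, the worst-case factor lies between $(3+\sqrt5)/2$ and $3.91$. For total throughput with $\sigma$-separated capacities, it lies between $2$ and $2+1/(\sigma-1)$, as does the best polynomial-time approximation factor unless P = NP.
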